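# The Minimax Regret of Linear Bandits with Mean Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much interval side information is worth in a linear bandit that offers $K$ arms per round. Action sets are i.i.d., and each offered arm may carry a known offset. For every ground set of arms, every list of mean bounds with constant relative slack, and every $K\ge2$, we characterize the minimax regret up to logarithmic factors by one combinatorial quantity, the *spike dimension*. An elimination algorithm attains this rate, as does Thompson sampling in Bayesian regret. Every optimistic policy can be polynomially worse. As a use case, we obtain the minimax regret of misspecified linear contextual bandits, which contains a new term of order $T^{3/4}$.

## 1 Introduction

We consider an agent that chooses among $K$ arms in each round. Mean rewards are linear in an unknown vector, and the agent starts with an interval for the mean of each arm. Sharma, Basu, Shanmugam and Shakkottai [1] introduced this problem and gave an optimistic algorithm, R-OFUL, whose guarantee improves on that of OFUL [2] by a constant factor. Their main open question is to find lower bounds, and with them the environments in which mean bounds help. They also suggested that an optimal policy would not be optimistic.

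For a concrete picture, take a clinic with a large catalogue of treatments, of which each patient is eligible for a few. Past records give an interval for the effect of each treatment. Treatments share ingredients, so a narrow interval for one of them constrains many others. The clinic wants to know how much experimentation the intervals save.

Our starting point is to ask how many independent surprises can hide inside the intervals at once. A surprise, or *spike*, raises the mean of one arm and barely moves the others. With $K$ arms per round, a hard instance needs only one spike for every $K$ arms. When spikes occur at random, their effects on any one interval add in squares. Therefore, whether they fit can be checked one interval at a time. We show that counting the spikes that pass this check gives the minimax regret.

**Contribution 1: A characterization.** Theorem 1 gives the minimax regret for each ground set, list of bounds and $K$. Under constant slack, the upper and lower bounds differ only by logarithms of $K$, the horizon and the number of bounds. No factor of the dimension is lost.

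**Contribution 2: Optimal policies.** We present ABstention-based List Elimination (ABLE), which attains this rate without knowing the distribution of action sets (Theorem 4). Thompson sampling attains it on average over any prior (Theorem 5).

**Contribution 3: The limits of optimism.** With two arms per round, every optimistic policy already pays the price of arbitrarily many arms (Theorem 7). This can make its regret nearly linear when the optimum is about $T^{3/4}$.

**Contribution 4: Misspecified models.** For $d$ features and model error $\eta$, the minimax regret is, up to logarithms and a cap at $T$,
$$\sqrt{dT}+\eta T+\min\big\{\eta\sqrt d\,T,\ (Kd)^{1/4}\eta^{1/2}T^{3/4}\big\}.$$

### 1.1 Related Work

Mean bounds from confounded data were used for multi-armed bandits in [3]. Asymptotically optimal policies are known for structured bandits with a fixed action set [4, 5], and optimism can be asymptotically suboptimal there [6]. Without side information, $\tilde O(\sqrt{dT})$ regret is achievable for finite action sets fixed in advance [7]. Adaptively chosen sets are polynomially harder [8].

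For general reward classes, the known upper bounds combine an estimation complexity with the eluder dimension [9], the number of arms [10], or the decision-estimation coefficient [11]. They do not come with matching lower bounds for each class. Our dimension for $K=\infty$ is a variant of the star number of [12]. For $K=2$ it is a relative of the fat-shattering dimension. For the special case of a Euclidean ball, a lower bound of order $K^{1/4}T^{3/4}$ appears in [13].

We use several existing ideas. Our predictor combines affine estimators [14], weighted sums of quadratic constraints [15], covers built from mistake bounds [16], and minimum-distance selection [17]. The lower bound adapts an argument from adaptive sensing [18]. The analysis of Thompson sampling uses the information ratio [19], decoupling [20], and conditioning on a random number of coordinates [21].

## 2 Linear Bandits with Mean Bounds

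*Side information:* The ground set $\mathcal A\subset\mathbb R^d$ is finite and contains the null arm $0$. The agent knows that $\theta^*$ lies in
$$\Theta=\{\theta:\ l_j\le\langle b_j,\theta\rangle\le u_j,\ j=1,\dots,N\},\qquad w_j=u_j-l_j>0 .$$
Every nonzero arm is among the $b_j$, with an interval inside $[-\frac12,\frac12]$. Other vectors, such as differences of arms, may also be bounded. Without loss of generality the $b_j$ span $\mathbb R^d$. Let
$$v_j=b_j/w_j,\qquad G=\{g:\ |\langle v_j,g\rangle|\le1\text{ for all }j\}.$$
Then $\Theta-\Theta\subseteq G$, and $|\langle a,g\rangle|\le1$ for all $a\in\mathcal A$ and $g\in G$.

*Interaction:* An *option* is a pair $(a,c)$ of an arm and a known offset $c\in[-\frac12,\frac12]$. Its value is $c+\langle a,\theta^*\rangle$. The offset models a price, or the known visible part of the reward in the confounded linear model of [1].

In round $t$, a set $x_t$ of at most $K$ options is drawn i.i.d. from an unknown distribution $\nu$. The agent picks an option, with arm $A_t$, and observes $Y_t\in[-1,1]$ with conditional mean $\langle A_t,\theta^*\rangle$. The agent can replace $Y_t$ by a random sign with mean $Y_t$, so we assume $Y_t\in\{\pm1\}$.

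The *gap* of an option is the best value in its action set minus its own value. The regret $R_T$ is the sum of the gaps played. For $T,K\ge2$, let
$$R^*_{T,K}=\inf_{\text{policies}}\ \sup_{\nu,\ \theta^*\in\Theta}\mathbb E R_T .$$

*Slack:* Let $\kappa\in[0,\frac12]$ be the largest number for which some $\theta_0$ satisfies
$$l_j+\kappa w_j\le\langle b_j,\theta_0\rangle\le u_j-\kappa w_j\quad\text{for all }j.$$
Thus $\theta_0+\kappa G\subseteq\Theta$. Intervals centered at a common estimate have $\kappa=\frac12$. Any valid intervals, once widened by 1% on each side, have $\kappa\ge\frac1{102}$. Only our lower bounds involve $\kappa$. Some such condition is needed, since wide intervals can meet in a single point.

The model differs from that of [1] in other respects too. We impose no norm constraints, and the means stay away from the ends of the reward range. Our improvements therefore come from geometry and not from reduced variance.

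Below, $C$ and $c$ outside an option denote positive absolute constants, and $\rho=3\sqrt{\ln(4N)}$.

## 3 The Spike Dimension of Mean Bounds

**Definition 1.** An *$(\epsilon,K)$-spike family* of size $n$ consists of arms $a_1,\dots,a_n\in\mathcal A$ and vectors $g_1,\dots,g_n\in G$ such that

- **(S1)** $\langle a_i,g_i\rangle=\epsilon$ for every $i$;
- **(S2)** $\sum_{k\ne i}\langle a_i,g_k\rangle^2\le\epsilon^2/400$ for every $i$;
- **(S3)** $\sum_i\langle v_j,g_i\rangle^2\le K$ for every bound $j$.

The *spike dimension* $\mathrm{sd}_K(\epsilon)$ is the largest such $n$. Define
$$\Gamma_{T,K}=T\cdot\sup\{\epsilon>0:\ \mathrm{sd}_K(\epsilon)\ge T\epsilon^2\},\qquad\sup\emptyset=0 .$$

Scaling the $g_i$ shows that $\mathrm{sd}_K$ is non-increasing in $\epsilon$. The inequality
$$\operatorname{tr}(B)^2\le\operatorname{rank}(B)\,\|B\|_F^2,\tag{1}$$
applied to $B=(\langle a_i,g_k\rangle)_{i,k}$, gives $\mathrm{sd}_K\le2d$. The number of arms enters only through (S3). Our main result follows from Theorems 4 and 6 below.

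**Theorem 1.** *For every ground set, every list of mean bounds, and all $T,K\ge2$,*
$$\frac{\kappa\,\Gamma_{T,K}}{300\ln(200N)}\ \le\ R^*_{T,K}\ \le\ C\,\Gamma_{T,K}\log^{5/2}(NKT).$$

We will often build spike families by sampling.

**Lemma 2.** *Let $n\ge1$ be an integer and $\tau\ge\rho\epsilon$. Let $(a,g)$ be a random element of $\mathcal A\times G$ with $\langle a,g\rangle\ge\tau$, and let $a'$ be a copy of $a$ independent of $(a,g)$. Suppose that*
$$\mathbb E\langle a',g\rangle^2\le\frac{\tau^2}{6400\,n},\qquad \mathbb E\langle v_j,g\rangle^2\le\frac{K\tau^2}{8n\epsilon^2}\quad\text{for all }j.$$
*Then $\mathrm{sd}_K(\epsilon)\ge n$.*

Since $\rho^2\ge8$, the second condition holds whenever $\mathbb E\langle v_j,g\rangle^2\le K/n$. The proof is in Appendix A.

## 4 Abstention-based List Elimination

ABLE keeps a list of surviving options for each action set. It shortens these lists with a predictor that may abstain.

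The predictor has parameters $n,\tau,\delta,\beta$ and uses a fixed $\bar\theta\in\Theta$. It receives samples $(a_k,Y_k)$ for $k<M$ and a query arm $a_M$. It treats all $M$ indices alike and reports its output at the query.

**Masking:** Draw fair bits $\chi_k\in\{0,1\}$. Set $\tilde Y_k=2\chi_kY_k$ for $k<M$, and $\tilde Y_M=0$. Shuffle the $M$ pairs.

**Weighting the bounds:** For a probability vector $\pi$ on the $N$ bounds, let
$$G_\pi=\Big\{g\in G:\ \sum_j\pi_j\langle v_j,g\rangle^2\le\frac Kn,\ \ \sum_{k\le M}\langle a_k,g\rangle^2\le8\beta\Big\}.$$
Call index $i$ *good* if $\max_{g\in G_\pi}\langle a_i,g\rangle\le\tau$. Choose $\pi$ to maximize the number of good indices, and abstain on the others.

**Splitting the arms:** For each good $i$, find $r_i\in\mathbb R^d$, $z_i\in\mathbb R^N$ and $\alpha_i\in\mathbb R^M$ with
$$a_i=r_i+\sum_j\sqrt{\pi_j}\,z_{ij}v_j+\sum_k\alpha_{ik}a_k,\tag{2}$$
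$$\max_{g\in G}\langle r_i,g\rangle\le\tau,\qquad\|z_i\|\le\tau\sqrt{n/K},\qquad\|\alpha_i\|\le\tau/\sqrt{8\beta}.$$
These exist by duality (Appendix B). Like $\pi$, they are chosen without looking at the $\tilde Y_k$. Set
$$\tilde\mu_i=\langle a_i,\bar\theta\rangle+\sum_k\alpha_{ik}\big(\tilde Y_k-\langle a_k,\bar\theta\rangle\big).$$

**Fitting the remainder:** Let $\mathcal W$ consist of all sums of fewer than $n/K$ vectors $\pm\tau z_i/\|z_i\|^2$ with $z_i\neq 0$, including the empty sum. For $\omega,\omega'\in\mathcal W$, let
$$D(\omega,\omega')=\{i\text{ good}:\ \langle z_i,\omega-\omega'\rangle>8\tau\}.$$
Call this a *test set* if it has at least $\delta M/K$ elements. Choose $\hat\omega\in\mathcal W$ for which $\tilde Y_i-\tilde\mu_i-\langle z_i,\hat\omega\rangle$ has average in $[-4\tau,4\tau]$ on every test set. Take $\hat\omega=0$ if there is none. At a good index, predict $\tilde\mu_i+\langle z_i,\hat\omega\rangle$.

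**Proposition 3.** *Let $n>\mathrm{sd}_K(\epsilon)$ be an integer, $\tau\ge\rho\epsilon$, $\delta\in(0,1]$ and $C_0=51200$. Suppose that $M\ge C_0n\beta/(\delta\tau^2)$ and $\beta\ge\ln(4MK/\delta)$. If $a_1,\dots,a_M$ are i.i.d. from any distribution, then at the query the predictor*

1. *abstains with probability at most $2\delta$;*
2. *makes a prediction with error above $11\tau$ with probability at most $6\delta/K$.*

Once its samples, bits and shuffle are fixed, a predictor is a function on $\mathcal A$.

We now set the parameters of ABLE. Let $\epsilon=2\Gamma_{T,K}/T$, which we may assume is positive. Then $\mathrm{sd}_K(\epsilon)<T\epsilon^2$. If $T\epsilon^2<1$, ABLE plays greedily for $\bar\theta$. Otherwise, let
$$n=\lceil T\epsilon^2\rceil,\qquad\beta=9\ln(8C_0NKT^2),\qquad Q=\lfloor\log_2K\rfloor+1,\qquad\Delta_s=2^{1-s}.$$
Let $S\ge0$ be the largest integer with $\Delta_S\ge88\epsilon\sqrt\beta$, or $S=0$ if there is none.

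> **Algorithm 1: ABLE** (stop when the horizon ends)
>
> 1. Set $\mathcal S_0(x)=x$ for every action set $x$.
> 2. For each level $s=0,\dots,S-1$:
>    - Set $\tau_s=\Delta_s/88$, $\delta_s=\Delta_S/\Delta_s$, $M_s=\lceil C_0n\beta/(\delta_s\tau_s^2)\rceil$ and $U(x)=\mathcal S_s(x)$.
>    - Run $Q$ batches of $M_s-1$ rounds. In each round, play uniformly from $U(x_t)$, or from $\mathcal S_s(x_t)$ if $U(x_t)$ is empty. After each batch, build a predictor from its samples. Remove from $U(x)$ each option on which it predicts, and record the offset plus the prediction as that option's estimate.
>    - If $U(x)$ is now empty, let $\mathcal S_{s+1}(x)$ contain the options of $\mathcal S_s(x)$ whose estimate is within $\Delta_s/4$ of the largest. Otherwise set $\mathcal S_{s+1}(x)=\mathcal S_s(x)$.
> 3. In the remaining rounds, play any option in $\mathcal S_S(x_t)$.

### 4.1 Key Ideas

**1. Three parts of an arm:** In (2), the bounds alone determine the first part to accuracy $\tau$. The third is a small linear combination of observed arms. The middle part can be described with about $n/K$ bits for all arms together.

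**2. Unequal costs of abstaining and erring:** An error on a $1/K$ fraction of arms could hit the best arm of every action set. Abstaining on half of the arms only calls for another batch. Such rare errors arise only in the middle part. Controlling them costs a factor $K$ on $n/K$ bits, which is $n$ in total.

### 4.2 Regret of ABLE

**Theorem 4.** *For every $\nu$ and $\theta^*\in\Theta$, ABLE satisfies $\mathbb ER_T\le C\,\Gamma_{T,K}\log^{5/2}(NKT)$.*

*Proof sketch.* Level $s$ fails on a fraction of about $\Delta_S/\Delta_s$ of the action sets. A first failure at that level costs at most $\Delta_s$. The level lasts about $n/(\Delta_S\Delta_s)$ rounds, with gaps of about $\Delta_s$. The full proof is in Appendix B.

Thompson sampling draws a parameter from the posterior and plays its best option. It uses neither $\nu$ nor the spike dimension.

**Theorem 5.** *For every prior on $\Theta$ and every $\nu$, the Bayesian regret of Thompson sampling is at most $C\,\Gamma_{T,K}\big(\sqrt{\log K}\log T+\rho\big)$.*

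The proof is in Appendix C.

## 5 Lower Bounds for Linear Bandits with Mean Bounds

**Theorem 6.** *Let $\kappa>0$ and $\lambda=\kappa/(2\ln(200N))$. Then $R^*_{T,K}\ge\lambda\Gamma_{T,K}/150$, even if $\nu$ is known to the agent. All offsets can be taken to be zero if $\theta_0=0$, or if $\Gamma_{T,K}>10(K/\lambda)^{1/3}T^{2/3}$.*

*Proof sketch.* Split a spike family into action sets of size $K$, and switch each spike on with probability $1/K$. By (S3), the centered and scaled sum stays in $\Theta$ with high probability. By (S2), each pull is informative about essentially one spike. The full proof is in Appendix D.

Call a policy *optimistic* if it forms sets $\mathcal C_t$ from past data, with $\mathbb P_\theta(\theta\in\mathcal C_t)\ge0.9$ for all $t$ and $\theta\in\Theta$, and plays an option maximizing $c+\sup_{\theta\in\mathcal C_t}\langle a,\theta\rangle$. The sets may use the mean bounds in any way. Let $\Gamma_{T,\infty}$ be defined without (S3).

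**Theorem 7.** *With $K=2$, every optimistic policy has worst-case expected regret at least $\kappa\,\Gamma_{T,\infty}/8$.*

### 5.1 Comparisons and Discussions

**Corollary 8.**

1. *For all mean bounds, $\Gamma_{T,K}\le160(K^{1/4}+\rho)\,\Gamma_{T,2}$.*
2. *If only arms are bounded and all widths equal $w$, then for every ground set and every $K\ge2$,*
$$c\min\{wT/\rho,\sqrt{dT}\}\le\Gamma_{T,K}\le\min\{wT,\sqrt{2dT}\}.$$

**The number of arms:** General contextual bandit guarantees grow as $\sqrt K$ [10, 22]. Under mean bounds with constant slack, the minimax regret grows at most as $K^{1/4}$, up to logarithms. Section 6 shows that this exponent is attained.

**When mean bounds help:** With equal widths and constant slack, the best one can do, up to logarithms, is to trust the intervals without learning or to ignore them. Further polynomial gains require unequal widths or bounds on other vectors.

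**The number of bounds:** Some dependence on $N$ is necessary in Theorem 1. Take $K=2$ and the coordinate arms in dimension $d=\lceil\sqrt T\rceil$. Bound the arms and all $2^d$ sign vectors by $[-\frac12,\frac12]$, so that $\Theta$ is an $\ell_1$ ball. The spikes $T^{-1/4}e_i$ give $\Gamma_{T,2}\ge T^{3/4}$. However, Exp4 [22] over $(1/\epsilon)$-sparse vectors on an $\epsilon$-grid has regret $\tilde O(T\epsilon+\sqrt{T/\epsilon})$, which is $\tilde O(T^{2/3})$ for $\epsilon=T^{-1/3}$. The characterization thus relies on $\Theta$ being given by a short list of intervals.

## 6 A Use Case: Misspecified Linear Models

Suppose that arm $i\in\{1,\dots,N_0\}$ has features $\phi_i\in\mathbb R^d$ and mean
$$\langle\phi_i,\vartheta\rangle+\zeta_i\in[-\tfrac12,\tfrac12],\qquad|\zeta_i|\le\eta,$$
with $\eta>0$ known. This is a problem with mean bounds. The parameter is $(\vartheta,\zeta)$, arm $i$ is $(\phi_i,e_i)$, and the vector $(0,e_i)$ has the interval $[-\eta,\eta]$. Here $\theta_0=0$ and $\kappa=\frac12$, so no offsets are needed. With the null arm included, Theorem 1 gives the minimax regret of each individual feature map. The worst one is as follows.

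**Theorem 9.** *Let*
$$\Psi=\min\Big\{T,\ \sqrt{dT}+\eta T+\min\big\{\eta\sqrt d\,T,\ (Kd)^{1/4}\eta^{1/2}T^{3/4}\big\}\Big\}.$$
*For every feature map, $R^*_{T,K}\le C\,\Psi\log^{5/2}(N_0KT)$. For some feature map with $N_0\le T$, and with zero offsets, $R^*_{T,K}\ge c\,\Psi/\log^{3/2}(2T)$.*

The proof is in Appendix E. Its lower bound uses nearly orthogonal features, as in [23, 24]. The table compares the result with earlier guarantees, omitting logarithms.

| Method | Regret | At $K=d=\sqrt T$, $\eta=d^{-1/2}$ |
|---|---|---|
| Elimination [24, 25] | $\sqrt{dT}+\eta\sqrt d\,T$ | $T$ |
| SquareCB [10] | $\sqrt{KdT}+\eta\sqrt K\,T$ | $T$ |
| Exp4 on a cover [22] | $\sqrt{KdT}+\eta T$ | $T$ |
| ABLE, and the lower bound | $\Psi$ | $T^{7/8}$ |

For the same $d$ and $\eta$ with $K=2$, the rate is $T^{3/4}$. Hence the exponent in Corollary 8 cannot be improved. At these values Appendix E also gives a feature map with $\Gamma_{T,\infty}\ge cT/\sqrt{\log(2T)}$. By Theorem 7, every optimistic policy has nearly linear regret on it, for suitable offsets.

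## 7 Conclusion

The spike dimension determines the value of mean bounds in linear bandits with sampled action sets. It supplies the lower bound asked for in [1] in this setting, and it confirms that optimism cannot always attain it.

Our results have three main limits. First, the lower bound needs slack and, outside the two cases in Theorem 6, offsets. We therefore do not characterize the further gain from intervals that are far apart when there are no offsets. Second, action sets are i.i.d., whereas R-OFUL allows arbitrary sequences. Third, our predictor is not computationally efficient, and we do not know whether the optimal dependence on $K$ is attainable in polynomial time.

## Appendix A: Sampling Spike Families

*Proof of Lemma 2.* Draw $2n$ independent copies $(a_i,g_i)$, and set $\tilde g_i=\epsilon g_i/\langle a_i,g_i\rangle$. The scaling factor is at most $\epsilon/\tau\le1$, so $\tilde g_i\in G$, and (S1) holds.

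For each $i$ we have $\mathbb E\sum_{k\ne i}\langle a_i,\tilde g_k\rangle^2\le\epsilon^2/3200$. Thus index $i$ violates (S2) with probability at most $1/8$. By Markov's inequality, more than $n$ indices do so with probability at most $1/4$.

The sum $X_j=\sum_i\langle v_j,g_i\rangle^2$ has independent terms in $[0,1]$, so $\mathbb Ee^{X_j}\le e^{2\mathbb EX_j}$. With probability at least $3/4$, we therefore have $X_j\le2\mathbb EX_j+\ln(4N)$ for all $j$. In that case,
$$\sum_i\langle v_j,\tilde g_i\rangle^2\le\frac{\epsilon^2}{\tau^2}\Big(\frac{K\tau^2}{2\epsilon^2}+\ln(4N)\Big)\le\frac K2+1\le K .$$
Both conclusions hold together with positive probability. Keep $n$ indices that satisfy (S2). ∎

*Proof of Corollary 8.* **Part 1.** Take an $(\epsilon,K)$-family of size $n\ge T\epsilon^2$. Let
$$\sigma=\frac1{160(K^{1/4}+\rho)},\qquad\epsilon'=\sigma\epsilon,\qquad n'=\lceil\sigma^2n\rceil\ge T\epsilon'^2 .$$
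It suffices to show that $\mathrm{sd}_2(\epsilon')\ge n'$. If $n'=1$, use one rescaled spike. Otherwise $n'\le2\sigma^2n$, and a uniformly chosen pair from the family satisfies
$$\mathbb E\langle a',g\rangle^2\le\frac{2\epsilon^2}n\le\frac{\epsilon^2}{6400n'},\qquad\mathbb E\langle v_j,g\rangle^2\le\frac Kn\le\frac{2\epsilon^2}{8n'\epsilon'^2}.$$
Apply Lemma 2 with $\tau=\epsilon$.

**Part 2.** The upper bound holds because $\mathrm{sd}_K\le2d$, and $\mathrm{sd}_K(\epsilon)=0$ for $\epsilon>w$.

By the Kiefer–Wolfowitz theorem, there is a random arm $a$, with $\Sigma=\mathbb Eaa^\top$ invertible, such that $b^\top\Sigma^{-1}b\le d$ for all arms $b$, with equality on the support. Let $g=w\Sigma^{-1}a/d$. Then $g\in G$, $\langle a,g\rangle=w$, and $\mathbb E\langle b,g\rangle^2\le w^2/d$ for every arm $b$. Lemma 2 with $\tau=w$, or a single spike, gives $\mathrm{sd}_K(w/\rho)\ge\max\{1,\lfloor d/6400\rfloor\}$. The lower bound follows. ∎

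## Appendix B: Analysis of ABLE

*Proof of Proposition 3.* We first study an ideal experiment in which the query also has a reward, and $\tilde Y_k=2\chi_kY_k$ for all $k\le M$. Given the arms, the $\tilde Y_k$ are then independent, lie in $[-2,2]$, and have means $\mu_k=\langle a_k,\theta^*\rangle$. We condition on the arms and the shuffle until the last step.

**Few indices are bad.** Suppose that every $\pi$ leaves more than $\delta M$ indices that are not good. Consider the laws of pairs $(i,g)$ that give each index probability at most $1/(\delta M)$ and are supported on
$$g\in G,\qquad\langle a_i,g\rangle\ge\tau,\qquad\sum_k\langle a_k,g\rangle^2\le8\beta .$$
These laws form a compact convex set.

For any $\pi$, choose a bad index uniformly, together with its maximizer in $G_\pi$. This law belongs to the set and has $\sum_j\pi_j\mathbb E\langle v_j,g\rangle^2\le K/n$. By the minimax theorem, a single law in the set has $\mathbb E\langle v_j,g\rangle^2\le K/n$ for all $j$. It also satisfies
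$$\mathbb E\langle a',g\rangle^2\le\frac{8\beta}{\delta M}\le\frac{\tau^2}{6400n}.$$
Lemma 2 then gives $\mathrm{sd}_K(\epsilon)\ge n$, a contradiction. So the predictor abstains on at most $\delta M$ indices.

**The splitting exists.** The set $G_\pi$ is the intersection of three closed convex sets, each with $0$ in its interior. Its support function is therefore the infimal convolution of their support functions, and the infimum is attained. The support function of $\{g:\|Bg\|\le R\}$ at $y$ is $R\min\{\|z\|:B^\top z=y\}$. For a good index, the three nonnegative terms sum to at most $\tau$. This gives (2).

**The affine estimate.** Let $g^*=\theta^*-\bar\theta\in G$ and $\omega^*=(\sqrt{\pi_j}\langle v_j,g^*\rangle)_j$, so that $\|\omega^*\|\le1$. By (2),
$$\mu_i-\tilde\mu_i-\langle z_i,\omega^*\rangle=\langle r_i,g^*\rangle-\sum_k\alpha_{ik}(\tilde Y_k-\mu_k).$$
By Hoeffding's inequality, the last sum exceeds $\tau$ in absolute value with probability at most $2e^{-\tau^2/(8\|\alpha_i\|^2)}\le2e^{-\beta}$. Outside an event of probability $2Me^{-\beta}$, the left side thus has absolute value at most $2\tau$ for every good $i$.

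**A good element of $\mathcal W$.** Start from $\omega=0$. While some good $i$ has $|\langle z_i,\omega^*-\omega\rangle|>\tau$, add $\pm\tau z_i/\|z_i\|^2$ to $\omega$, using the sign of that inner product. Each step reduces $\|\omega^*-\omega\|^2$ by more than $\tau^2/\|z_i\|^2\ge K/n$. The process stops after fewer than $n/K$ steps, at some $\omega^\circ\in\mathcal W$. Outside the event above,
$$|\mu_i-\tilde\mu_i-\langle z_i,\omega^\circ\rangle|\le3\tau\quad\text{for all good }i.\tag{3}$$

**The selection.** If $n\le K$, then $\mathcal W=\{0\}$ and there are no test sets. Otherwise $|\mathcal W|\le(2M+1)^{n/K}\le e^{\beta n/K}$. The test sets do not depend on the $\tilde Y_k$. By Hoeffding's inequality, $\tilde Y_i-\mu_i$ has average in $[-\tau,\tau]$ on all of them, except with probability
$$2e^{2\beta n/K}e^{-\delta M\tau^2/(8K)}\le2e^{-\beta}.$$
The two exceptional events have total probability at most $(2M+2)e^{-\beta}\le\delta/K$.

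Outside these events, $\omega^\circ$ passes every test by (3), and hence so does $\hat\omega$. Then $\langle z_i,\hat\omega-\omega^\circ\rangle$ has average in $[-8\tau,8\tau]$ on every test set. It follows that neither $D(\hat\omega,\omega^\circ)$ nor $D(\omega^\circ,\hat\omega)$ is a test set. Together they contain fewer than $2\delta M/K$ indices. At every other good index, (3) bounds the error by $11\tau$. The expected fraction of indices with a larger error is therefore at most $3\delta/K$.

**Returning to the query.** In the ideal experiment the indices are exchangeable. So the predictor abstains at the query with probability at most $\delta$, and errs there by more than $11\tau$ with probability at most $3\delta/K$. The real experiment is the ideal one conditioned on $\chi_M=0$. This event has probability $1/2$, so both bounds at most double. ∎

*Proof of Theorem 4.* If $T\epsilon^2<1$, then $\mathrm{sd}_K(\epsilon)=0$. Hence $|\langle a,g\rangle|<\epsilon$ on $\mathcal A\times G$, and the greedy policy has regret at most $2T\epsilon$. If $88\epsilon\sqrt\beta>2$, the trivial bound $R_T\le2T$ suffices. Assume that neither case holds.

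Since $n\le2T\epsilon^2$ and $\Delta_S\ge88\epsilon\sqrt\beta$, for $s<S$ we have
$$\tau_s\ge\rho\epsilon,\qquad M_s\le4C_0T\Delta_S/\Delta_s\le2C_0T,\qquad1/\delta_s\le\sqrt T .$$
In particular, $\beta\ge\ln(4M_sK/\delta_s)$. Given the earlier batches, the arms within a batch are i.i.d. So Proposition 3 applies to each batch.

Let $x$ be a fresh action set. A batch *fails on $x$* if its predictor errs by more than $11\tau_s=\Delta_s/8$ on an option of $U(x)$, or abstains on more than half of $U(x)$. Options in $U(x)$ are sampled uniformly, and there are at most $K$ of them. The probability of failure is thus at most
$$K\cdot6\delta_s/K+2\cdot2\delta_s=10\delta_s .$$
A level fails if one of its batches does. This has probability at most $10Q\delta_s$.

Suppose that $\mathcal S_s(x)$ contains a best option and has all gaps at most $\Delta_s$, which is true for $s=0$. If level $s$ does not fail, then $Q$ halvings empty $U(x)$, and all estimates are accurate to $\Delta_s/8$. So $\mathcal S_{s+1}(x)$ contains a best option and has all gaps at most $\Delta_s/2$.

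The lists are nested and nonempty. Considering the first level that fails, the expected largest gap in $\mathcal S_s(x)$ is at most
$$\Delta_s+\sum_{s'<s}10Q\delta_{s'}\Delta_{s'}\le\Delta_s+10QS\Delta_S .$$
Each $x_t$ is independent of the completed batches. Summing over rounds gives
$$\mathbb ER_T\le\sum_{s<S}QM_s\Delta_s+T\Delta_S+10QS\,T\Delta_S\le CQ(S+1)\,T\Delta_S .$$
Finally, $S\le\log_2T$ and $T\Delta_S\le176\,T\epsilon\sqrt\beta=352\,\Gamma_{T,K}\sqrt\beta$. ∎

## Appendix C: Thompson Sampling

*Proof of Theorem 5.* Let $\epsilon$ and $n$ be as in ABLE, and set $h=\lceil n/K\rceil$. Fix a rule for breaking ties. For the analysis only, draw $h$ further independent action sets from $\nu$. Let $Z_i$ record the $i$-th set and its best option under $\theta^*$, and let $\hat a_i$ be the arm of that option. With $\mathcal F_t$ the history before round $t$, define
$$m_{t,i}=\mathbb E[\theta^*\mid\mathcal F_t,Z_1,\dots,Z_i]\in\Theta .$$

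Given $\mathcal F_t$, the current action set and choice are independent of $\theta^*$ and all the $Z_i$. Pinsker's inequality and the chain rule for mutual information give
$$\sum_t\mathbb E\langle A_t,m_{t,i+1}-m_{t,i}\rangle^2\le2I(Z_{i+1};\mathcal F_{T+1}\mid Z_1,\dots,Z_i)\le2\ln K.\tag{4}$$
The last step holds because the extra action set is independent of the history and of $Z_1,\dots,Z_i$, and its best option takes at most $K$ values.

Let $a_t^*$ be the arm of the best option in $x_t$. Given $(\mathcal F_t,x_t)$, the chosen and best options have the same law. The expected regret of round $t$ is therefore $\mathbb E\langle a_t^*,\theta^*-m_{t,0}\rangle$. If $T\epsilon^2<1$, this is at most $\epsilon$ and we are done. Otherwise, for each $i<h$ it equals
$$\mathbb E\langle a_t^*,m_{t,i}-m_{t,0}\rangle+\mathbb E\langle\hat a_{i+1},m_{t,i+1}-m_{t,i}\rangle.\tag{5}$$
Here we used that $a_t^*$ and $\hat a_{i+1}$ have the same law given $(\theta^*,\mathcal F_t,Z_1,\dots,Z_i)$.

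**The first term.** Condition on $(\mathcal F_t,x_t)$. Let $q_k$ be the probability that the $k$-th option, with arm $a_k$, is best. Write $y=m_{t,i}-m_{t,0}$. Two uses of Cauchy–Schwarz give
$$\mathbb E\langle a_t^*,y\rangle\le\sum_k\sqrt{q_k\mathbb E\langle a_k,y\rangle^2}\le\sqrt{K\,\mathbb E\langle A_t,y\rangle^2}.$$
The increments of $m_{t,i}$ in $i$ are orthogonal, and $i\le n/K$. By (4), the first terms of (5) sum over $t$ to at most $\sqrt{2nT\ln K}$.

**The second term.** Condition on $\mathcal F_t$, draw $i$ uniformly from $\{0,\dots,h-1\}$, and set $(a,g)=(\hat a_{i+1},m_{t,i+1}-m_{t,i})$. Then $g\in G$. Orthogonality gives $\mathbb E\langle v_j,g\rangle^2\le1/h\le K/n$.

The arm $A_t$ is a copy of $a$ independent of $(a,g)$. Let $\Lambda_t=\mathbb E[\langle A_t,g\rangle^2\mid\mathcal F_t]$. By (4), $\sum_t\mathbb E\Lambda_t\le2\ln K$.

For $\tau\ge\rho\epsilon$, let $p=\mathbb P(\langle a,g\rangle\ge\tau\mid\mathcal F_t)$. If $p>0$, conditioning the pair on this event makes the two moments in Lemma 2 at most $\Lambda_t/p^2$ and $K/(np)$. Since $\mathrm{sd}_K(\epsilon)<n$, one condition of the lemma must fail. Hence
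$$p\le\max\{80\sqrt{n\Lambda_t}/\tau,\ 8\epsilon^2/\tau^2\}.$$
Integrating over $\tau\le1$ and using $\epsilon\ge T^{-1/2}$ gives
$$\mathbb E[\langle a,g\rangle\mid\mathcal F_t]\le2\rho\epsilon+40\sqrt{n\Lambda_t}\ln T .$$

Average (5) over $i$ and sum over $t$. The Bayesian regret is at most $2\rho\epsilon T+\sqrt{2nT\ln K}\,(1+40\ln T)$. The result follows from $n\le2T\epsilon^2$. ∎

## Appendix D: Lower Bounds

The KL divergence between two random signs with means $m,m'\in[-\frac12,\frac12]$ is at most $\frac43(m-m')^2$.

*Proof of Theorem 6.* Take an $(\epsilon,K)$-family of size $n\ge T\epsilon^2$. We prove a lower bound of $\lambda T\epsilon/150$ and then let $\epsilon$ tend to $\Gamma_{T,K}/T$. Note that $\lambda\le1/20$. Give each arm $a$ the offset $-\langle a,\theta_0\rangle$, which vanishes if $\theta_0=0$.

If $n=1$, always offer $0$ and $a_1$, and let $\theta^*=\theta_0\pm\lambda g_1$ with a random sign. By Pinsker's inequality, the two laws of the history are within total variation $1/4$. Each round then costs at least $\frac38\lambda\epsilon$ on average.

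**The prior.** Now let $n\ge2$, $L=\min\{K,n\}$ and $p=1/L$. Keep $L\lfloor n/L\rfloor\ge n/2$ indices and split them into groups of size $L$. Let $\nu$ be uniform on the groups. Draw independent Bernoulli($p$) variables $\xi_k$, and set
$$\theta_\xi=\theta_0+\lambda\sum_k(\xi_k-p)g_k .$$
For each $j$, the sum $\sum_k(\xi_k-p)\langle v_j,g_k\rangle$ has terms bounded by $1$. Its variance is at most $p\min\{K,n\}=1$, by (S3) and $g_k\in G$. Bernstein's inequality and a union bound show that all $N$ sums have absolute value at most $2\ln(200N)$ with probability at least $0.99$. In that case $\theta_\xi\in\Theta$.

To define the interaction for every $\xi$, clip the mean rewards to $[-\frac12,\frac12]$. This changes nothing when $\theta_\xi\in\Theta$.

**The agent misses spikes.** Fix $k$. Let $P_k^0$ be the law of the history given that $\xi$ vanishes on the group of $k$. This event has probability $(1-p)^L\ge1/4$. Let $P_k^1$ be the law given that $k$ is the only active index in its group. Convexity and the chain rule for KL divergence give
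$$\mathrm{KL}(P_k^0\|P_k^1)\le\frac43\lambda^2\,\mathbb E_{P_k^0}\sum_t\langle A_t,g_k\rangle^2\le\frac{16}3\lambda^2\,\mathbb E\sum_t\langle A_t,g_k\rangle^2 .$$
The last expectation is under the full prior, for every $k$. By (S1) and (S2), $\sum_k\langle A_t,g_k\rangle^2\le1.0025\,\epsilon^2$. The divergences therefore average to at most $11\lambda^2$ over $k$, and the total variation distances average to at most $1/4$.

The law $P_k^0$ is the same for all $k$ in a group. Under it, the probability of playing $a_k$ when that group is offered averages to $1/L\le1/2$. Under $P_k^1$, the average over all $k$ is thus at most $3/4$. A group has exactly one active index with probability $(1-p)^{L-1}\ge1/e$. So in each round, with probability at least $1/(4e)>0.09$, the offered group has exactly one active index and the agent misses it.

**Misses are costly.** The value of arm $a_i$ is $\lambda[(\xi_i-p)\epsilon+E_i]$, where
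$$E_i=\sum_{k\ne i}(\xi_k-p)\langle a_i,g_k\rangle,\qquad\mathbb EE_i^2\le p\epsilon^2/400 .$$
By Chebyshev's inequality, some arm in the offered group has $|E_i|>\epsilon/4$ with probability at most $0.04$. Hence, with probability at least $0.09-0.04-0.01=0.04$, we have $\theta_\xi\in\Theta$ and the round costs at least $\lambda\epsilon/2$. The worst-case regret over $\Theta$ is at least $\lambda T\epsilon/50$.

**Without offsets.** If $\Gamma_{T,K}>10(K/\lambda)^{1/3}T^{2/3}$, we may take $T\epsilon^3\ge1000K/\lambda$. There are then at least $500/(\lambda\epsilon)$ groups. Form them from consecutive arms in the order of $\langle a_i,\theta_0\rangle$. The ranges of these means within the groups sum to at most $1$, so at most 1% of the groups have range above $\lambda\epsilon/4$. With zero offsets, each round now costs at least $\lambda\epsilon/4$ with probability at least $0.03$. This gives regret at least $\lambda T\epsilon/150$. ∎

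*Proof of Theorem 7.* Take a family satisfying (S1) and (S2), of size $n\ge T\epsilon^2$, and now let $\lambda=\kappa/2\le1/4$. For a uniform $i$, offer the two options $(a_i,-\langle a_i,\theta_0\rangle)$ and $(0,\lambda\epsilon/2)$.

Let $\theta_i=\theta_0+\lambda g_i\in\Theta$. Whenever $\theta_i\in\mathcal C_t$, the policy plays $a_i$ if it is offered. Under $\theta_i$ this has probability at least $0.9$. The divergences from the law under $\theta_0$ to the law under $\theta_i$ average to at most
$$\tfrac43\lambda^2\cdot1.0025\,T\epsilon^2/n<\tfrac18 .$$
By Pinsker's inequality, under $\theta_0$ the policy plays the offered $a_i$ with probability at least $1/2$ in every round. Each such play costs $\lambda\epsilon/2$, so the regret is at least $\kappa T\epsilon/8$. ∎

## Appendix E: Misspecified Linear Models

*Proof of Theorem 9.* There are $N=2N_0$ bounds. By Theorems 4 and 6, it suffices to estimate $\Gamma_{T,K}$.

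**Upper bound.** Take a family of size $n\ge T\epsilon^2$, and write $g_k=(\vartheta_k,\zeta_k)$. Relabel so that $a_i=(\phi_i,e_i)$. Always $\epsilon\le1$. If $\epsilon<4\eta$, then $T\epsilon\le4\Psi$. So suppose that $\epsilon\ge4\eta$.

The matrix $B_{ik}=\langle\phi_i,\vartheta_k\rangle=\langle a_i,g_k\rangle-\zeta_{k,i}$ has rank at most $d$. From $g_k\in G$ and (S3),
$$|\zeta_{k,i}|\le2\eta,\qquad\sum_k\zeta_{k,i}^2\le4\eta^2\min\{K,n\}.$$
Thus $\operatorname{tr}B\ge n\epsilon/2$ and $\|B\|_F^2\le n\,(2.005\,\epsilon^2+8\eta^2\min\{K,n\})$. By (1),
$$n\le9d+32d\min\{K,n\}\,\eta^2/\epsilon^2 .$$
If $n\le18d$, then $T\epsilon\le\sqrt{18dT}$. Otherwise $n\epsilon^2\le64d\min\{K,n\}\eta^2$, which gives both $\epsilon\le8\eta\sqrt d$ and $T\epsilon^4\le64Kd\eta^2$. In all cases $T\epsilon\le C\Psi$.

**Lower bound.** For $\epsilon\le1$, use $N_0=n=\lceil T\epsilon^2\rceil\le T$ arms. Each construction below has $\langle a_i,g_k\rangle=\epsilon\mathbf 1\{i=k\}$, so only the bounds on $\zeta$ need checking.

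1. If $\epsilon\le\sqrt{d/T}$, take orthonormal features and $g_k=(\epsilon\phi_k,0)$.
2. If $\epsilon\le\eta$, take any features and $g_k=(0,\epsilon e_k)$.
3. Let $\gamma=2\sqrt{\ln(2T)/d}$. Random sign vectors and Hoeffding's inequality give unit features with $|\langle\phi_i,\phi_k\rangle|\le\gamma$ for $i\ne k$. Take $g_k=(\epsilon\phi_k,\zeta_k)$, where $\zeta_{k,k}=0$ and $\zeta_{k,i}=-\epsilon\langle\phi_i,\phi_k\rangle$ for $i\ne k$. Then $g_k\in G$ if $\epsilon\gamma\le2\eta$, and (S3) holds if $T\epsilon^4\gamma^2\le4K\eta^2$.

The best of the three gives $\Gamma_{T,K}\ge c\Psi/\sqrt{\log(2T)}$, which proves the theorem. Without (S3), the third construction gives $\Gamma_{T,\infty}\ge T\min\{1,2\eta/\gamma\}$, as used in Section 6. ∎
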